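# Strong Gaussian approximation for high-dimensional U-statistics without non-degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We couple an $\mathbb R^d$-valued U-statistic of any fixed order, computed from $n$ i.i.d. observations over all time windows, with a Gaussian field of the same covariance. The degenerate Hoeffding components are approximated rather than discarded. Suppose that the component of order $s$ has $L^q$ norm at most $B$, where $2\le q\le\infty$, and that its integral operators have norm at most $\Lambda$, with $\Lambda=0$ for $s=1$. Its normalized coupling error is then at most
$$\min\{B,\ B(d/n)^{1/2-1/q}+\sqrt d\,\Lambda\}$$
times a power of $\log n$. Apart from the logarithm, this is the worst-case error for all values of $n,d,q,B,\Lambda$. For non-degenerate kernels of order two, it doubles the exponent of $d/n$ obtained by Li, Cai and Hu (2026). It also covers degenerate kernels of large effective rank, including high-dimensional change-point statistics. The proof combines a dimension-free invariance principle for vector-valued polynomials with a Gaussian coupling for vectors of Wiener chaoses.

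**Keywords:** change point test, degenerate kernels, high-dimensional statistics, strong Gaussian approximation, U-statistics

## 1 Introduction

A U-statistic (Hoeffding, 1948) estimates $\theta=\mathbb E h(X_1,\dots,X_m)$ by averaging a symmetric kernel over all subsamples of size $m$. In high-dimensional problems the kernel takes values in $\mathbb R^d$, and both $d$ and the law of the data may vary with $n$. Sequential procedures evaluate the statistic on many time windows. They can be analysed through a strong Gaussian approximation, that is, a coupling with a Gaussian process that is accurate on all windows at once.

Li, Cai and Hu (2026) obtained such a coupling for $m=2$. If the first Hoeffding projection has $L^q$ norm at most $B$, $q>2$, and the coordinates of the degenerate part have bounded variances, their error for the $\sqrt n$-scaled process is
$$O\big(B\sqrt{\log n}\,(d/n)^{1/4-1/(2q)}\big).\tag{1}$$
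They treat the degenerate part as a remainder. When the first projection vanishes, their Gaussian process is zero.

For independent sums, the optimal dependence on $n$ goes back to Komlós, Major and Tusnády (1975, 1976). The multivariate version of Zaitsev (2007) loses a large power of $d$ and restricts the covariance. The rate (1) comes from Mies and Steland (2023), who asked for a bound combining the optimal power of $n$ with good dependence on $d$. For i.i.d. sums with four moments, Theorem 2.3 of Fang, Su, Wang and Wang (2026) gives a covariance-adaptive bound that implies the rate $B(d/n)^{1/4}\log n$.

A fixed degenerate kernel has a Gaussian chaos limit. Strong approximations by that limit were studied by Dehling, Denker and Philipp (1984) and Cai, Hu and Li (2026). Kernels that vary with $n$ can instead have normal limits (Hall, 1984; de Jong, 1990), as happens in high-dimensional mean testing (Chen and Qin, 2010; Wang, Zhu, Volgushev and Shao, 2022). In this regime Döbler and Peccati (2017) give error bounds at a fixed sample size, and Döbler, Kasprzak and Peccati (2022) prove functional limit theorems.

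Another line of work approximates the distribution of the largest coordinate at a fixed sample size (Chen, 2018; Imai and Koike, 2025). In particular, Cai and Hu (2026) show that effective rank governs the passage from chaos to normal behaviour for maxima of canonical statistics of order two. These distributional results do not give a sequential coupling in Euclidean norm.

Our main result, Theorem 1, is a strong Gaussian approximation for every order and every pattern of degeneracy. Each term of the Hoeffding decomposition is replaced by its own independent Gaussian vector, and the error is controlled over all windows. It has one part that depends on moments and one that depends on an operator norm of the kernel. Theorem 2 shows that both parts are necessary in the worst case, whichever Gaussian process is used. In the setting of (1), the exponent becomes $1/2-1/q$, at the price of a higher power of $\log n$.

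The proof has two stages. Theorem 3 replaces the observations by Gaussian variables inside a vector-valued polynomial, with an error free of the dimension. Its key ingredient is that the projection onto the graph of a suitably enlarged Jacobian preserves Gaussian Sobolev bounds, however large or singular the Jacobian is. Theorem 4 then replaces the resulting chaos by a Gaussian vector.

Section 2 states the results, Section 3 applies them to change-point statistics, and Section 4 concludes. The proofs are in the supplemental material.

## 2 Main results

### 2.1 Preliminaries

We write $\|\cdot\|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. The positive constants $C,c$ depend only on $m$ and may change from line to line.

Let $n\ge\max(m,3)$, and let $X_1,\dots,X_n$ be i.i.d. with law $P$ on a standard Borel space. Let $h$ be a symmetric, square-integrable, $\mathbb R^d$-valued kernel of order $m$. Its Hoeffding projections are
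$$h_s(x_1,\dots,x_s)=(\delta_{x_1}-P)\cdots(\delta_{x_s}-P)P^{m-s}h,\qquad 1\le s\le m.$$
They are canonical, meaning centered in each argument. Put $\Sigma_s=\mathrm{Cov}\{h_s(X_1,\dots,X_s)\}$.

Let $U_{a,b}$ be the U-statistic based on $X_{a+1},\dots,X_b$, where $b-a\ge m$. Then
$$U_{a,b}-\theta=\sum_{s=1}^m\binom ms\binom{b-a}s^{-1}M_s(a,b),\qquad M_s(a,b)=\sum_{I\subset(a,b],\,|I|=s}h_s(X_I).\tag{2}$$

We use two conditions, for $1\le s\le m$.

- **(A1)** $\|h_s\|_{q_s}\le B_s$ for some $q_s\in[2,\infty]$ and $B_s>0$.
- **(A2)** For $1\le r<s$ and every real $u\in L^2(P^r)$,
$$\big\|\mathbb E\{h_s(X_1,\dots,X_s)\,u(X_1,\dots,X_r)\mid X_{r+1},\dots,X_s\}\big\|_2\le\Lambda_s\|u\|_2 .$$

We set $\Lambda_1=0$. Condition (A2) always holds with $\Lambda_s=\|h_s\|_2$. For the smallest admissible $\Lambda_s$, the ratio $\|h_s\|_2^2/\Lambda_s^2$ is an effective rank.

**Example 1 (Blockwise inner products).** Split $X_i\in\mathbb R^{dN}$ into $d$ blocks of length $N$, and let
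$$h(x,y)=N^{-1/2}\big(\langle x^{(j)},y^{(j)}\rangle\big)_{j\le d}.$$
Then $h_2$ is the same kernel evaluated at the centered data. Suppose that $\|\langle w,X_1-\mathbb EX_1\rangle\|_q\le\kappa\|w\|$ for all $w$, with $q\ge2$. Conditioning and Minkowski's inequality give (A1) with $q_2=q$ and $B_2=\kappa^2\sqrt d$. The vector $\mathbb E\{u(X_1)(X_1-\mathbb EX_1)\}$ has norm at most $\kappa\|u\|_2$, so (A2) holds with $\Lambda_2=\kappa^2/\sqrt N$.

### 2.2 Sequential Gaussian approximation for partial sums

Define
$$\varepsilon_s=\min\Big\{B_s,\ B_s(d/n)^{1/2-1/q_s}+\sqrt d\,\Lambda_s\Big\}.$$

**Theorem 1.** *Under (A1)–(A2), the observations can be constructed jointly with mutually independent vectors $Z_I\sim\mathcal N(0,\Sigma_{|I|})$, $I\subset\{1,\dots,n\}$, $1\le|I|\le m$, so that the sums $G_s(a,b)=\sum_{I\subset(a,b],\,|I|=s}Z_I$ satisfy*
$$\mathbb E\max_{0\le a<b\le n}\|M_s(a,b)-G_s(a,b)\|\le C(\log n)^C\,n^{s/2}\varepsilon_s,\qquad s=1,\dots,m.\tag{3}$$
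*Let $W_{a,b}$ be given by (2) with $G_s$ in place of $M_s$. This Gaussian field has the covariance of $(U_{a,b})$, and*
$$\mathbb E\max_{b-a\ge m}\Big(\frac{b-a}n\Big)^m\|U_{a,b}-\theta-W_{a,b}\|\le C(\log n)^C\sum_{s=1}^m n^{-s/2}\varepsilon_s.\tag{4}$$

The matrices $\Sigma_s$ may be singular or zero. If $B_s$ is comparable to $\|h_s\|_2$, the relative error of the $s$th component is, up to logarithms, at most
$$(d/n)^{1/2-1/q_s}+(d/\text{effective rank})^{1/2}.$$

The next theorem shows that $\varepsilon_s$ is the correct worst-case order, even at the terminal time alone.

**Theorem 2.** *Fix $s\le m$ and any $n\ge\max(m,3)$, $d\ge1$, $q_s\in[2,\infty]$, $B_s>0$ and $\Lambda_s$, with $\Lambda_s>0$ if $s\ge2$. There are a law $P$ and a symmetric canonical kernel $h_s$ satisfying (A1)–(A2) such that*
$$\mathbb E\|M_s(0,n)-Z\|\ge c\,n^{s/2}\varepsilon_s$$
*for every Gaussian vector $Z$, of any mean and covariance, and every coupling.*

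Taking $h=\sum_{|I|=s}h_s(x_I)$ shows that (4) is also sharp up to logarithms.

To compare with (1), put
$$T_k=\frac{k}{m\sqrt n}(U_{0,k}-\theta),\qquad W_k=n^{-1/2}\sum_{i\le k}Z_{\{i\}}.$$

**Corollary 1.** *Under (A1),*
$$\mathbb E\max_{m\le k\le n}\|T_k-W_k\|\le C(\log n)^CB_1(d/n)^{1/2-1/q_1}+C\sqrt{\frac{\log n}n}\sum_{s=2}^m\|h_s\|_2.\tag{5}$$

Suppose, as in Li, Cai and Hu (2026), that $m=2$, $q_1=q\in(2,\infty)$, $B_1\asymp\sqrt d$ and $\|h_2\|_2=O(\sqrt d)$. Then (5) tends to zero if $d=O(n^{(q-2)/(2q-2)-\gamma})$ for some $\gamma>0$. Their condition has the exponent $(q-2)/(3q-2)$. By Theorem 2, ours cannot be increased. For $q=4$, this power of $d/n$ also follows from Fang et al. (2026), with a single logarithm.

### 2.3 Gaussian approximation for full sums

The two couplings behind Theorem 1 do not require identical distributions. All spaces below are finite-dimensional and Euclidean. Errors in a space $E$ are measured by
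$$|y|_*=\max_{k\le K}\|L_ky\|,$$
where $L_1,\dots,L_K$ are linear maps on $E$ of Hilbert–Schmidt norm at most one.

Let $\xi_i\in H_i$, $i\le n$, be independent bounded random vectors with mean zero and identity covariance. Let $\gamma_i\in H_i$ be independent standard Gaussian vectors. Given multilinear maps $f_I:\prod_{i\in I}H_i\to E$, put
$$F(x)=\sum_{1\le|I|\le m}f_I[x_I],\qquad\beta^2=\max_{i\le n}\sum_{I\ni i}\|f_I[\xi_I]\|_\infty^2 .$$

**Theorem 3.** *There is a coupling with $\mathbb E|F(\xi)-F(\gamma)|_*\le C\beta\log^C(3nK)$.*

This is a vector-valued coupling form of the invariance principle of Rotar' (1979) and Mossel, O'Donnell and Oleszkiewicz (2010). The bound is linear in $\beta$ and involves neither $\dim E$ nor $\dim H_i$.

Next let $f_s\in E_s\otimes H^{\otimes s}$, $s\le m$, be symmetric in the $H$-slots. Let $I_s(f_s)$ be its multiple Wiener–Itô integral with respect to a standard Gaussian vector in $H$. Write $\|f_s\|_{(r)}$ for the operator norm of $f_s$ as a map $H^{\otimes r}\to E_s\otimes H^{\otimes(s-r)}$. Let $P_r$ be the orthogonal projection of $H^{\otimes r}$ onto the span of the coordinates of $f_r$. For some $0<\lambda\le v$, assume:

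- **(B1)** $\|f_s\|_{(r)}\le\lambda$ for $1\le r<s$, and $\|f_s\|_{(s)}\le v$.
- **(B2)** $\|(P_r\otimes\mathrm{Id})\langle e,f_s\rangle\|\le\lambda\|e\|$ for $1\le r<s$ and $e\in E_s$.

**Theorem 4.** *Under (B1)–(B2), the vector $F=(I_s(f_s))_{s\le m}$ in $E=\bigoplus_sE_s$ can be coupled with $Z\sim\mathcal N(0,\mathrm{Cov}\,F)$ so that*
$$\mathbb E|F-Z|_*\le C\lambda\log^C\{3K(\dim E)\,v/\lambda\}.$$

Related criteria for normality are the contractions of Nualart and Peccati (2005) and the Hessian operator norm of Chatterjee (2009).

## 3 Statistical applications

We consider change-point analysis with $m=2$, under the null hypothesis of i.i.d. observations. The CUSUM process of Li, Cai and Hu (2026) is
$$\mathcal C_n(k)=\sqrt n\,\frac kn\Big(1-\frac kn\Big)(U_{0,k}-U_{k,n}),\qquad 2\le k\le n-2 .$$
For $k_1=k-a\ge2$ and $k_2=b-k\ge2$, define also the two-sample scan
$$\mathcal D_n(a,k,b)=\frac{k_1^2k_2^2}{n^3}\Big\{U_{a,k}+U_{k,b}-\frac2{k_1k_2}\sum_{a<i\le k<j\le b}h(X_i,X_j)\Big\}.$$
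Kernel two-sample statistics have this form. So, up to weights, do the statistics of Wang et al. (2022).

In $\mathcal D_n$, both $\theta$ and $h_1$ cancel. The scan is therefore degenerate for every kernel:
$$\mathcal D_n(a,k,b)=\frac{k_1^2k_2^2}{n^3}\Big\{\frac{M_2(a,k)}{\binom{k_1}2}+\frac{M_2(k,b)}{\binom{k_2}2}-\frac{2\{M_2(a,b)-M_2(a,k)-M_2(k,b)\}}{k_1k_2}\Big\}.\tag{6}$$
Let $\mathcal D_n^G$ be the Gaussian field obtained by replacing $M_2$ with $G_2$ in (6).

**Corollary 2.** *Under (A1)–(A2), the coupling of Theorem 1 has the following properties.*

1. *$\mathbb E\max_k\|\mathcal C_n(k)-2\{W_k-(k/n)W_n\}\|$ obeys the bound (5).*
2. *$\mathbb E\max_{a,k,b}\|\mathcal D_n(a,k,b)-\mathcal D_n^G(a,k,b)\|\le C(\log n)^C\varepsilon_2$.*

**Example 1 (continued).** For blockwise inner products, the second bound is at most
$$C\kappa^2(\log n)^C\big\{d^{1-1/q}n^{1/q-1/2}+\sqrt{d/N}\big\}.$$
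There is no upper restriction on the block length $N$, and the coordinates need not be independent.

## 4 Concluding remark

Under (A1)–(A2), Theorems 1 and 2 determine the worst-case error of strong Gaussian approximation for U-statistics of fixed order, up to a power of $\log n$. We have not optimized that power. The coupling depends on $n$, and particular kernels may admit faster rates. Dependent observations and the estimation of $\Sigma_s$ for feasible critical values are not treated here.

## Supplemental material

We use one elementary fact repeatedly. If $p\ge\max(2,\log K)$, Minkowski's inequality gives
$$\mathbb E|V|_*\le K^{1/p}\max_k\|L_kV\|_p\le3\sup_{\|e\|=1}\|\langle e,V\rangle\|_p.\tag{7}$$

### S.1 Gaussian calculus

Let $x$ be standard Gaussian in $H$. A *field* is a smooth map from $H$ to a Euclidean space whose derivatives of all orders grow at most polynomially. Let $\nabla$ be the gradient, $\delta u=\sum_j(x_j-\partial_j)u_j$ its adjoint, and $\mathcal L=\delta\nabla$. Then $\mathcal L\nabla=\nabla(\mathcal L-1)$ and $\mathcal L\delta=\delta(\mathcal L+1)$.

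For $p\ge2$ and $\alpha\ge1$, we have
$$\alpha\|t\|_p\le\|(\alpha+\mathcal L)t\|_p,\qquad\sqrt\alpha\,\|\nabla t\|_p\le C\|(\alpha+\mathcal L)t\|_p,\tag{8}$$
$$\|\delta u\|_p\le Cp^2(\|u\|_p+\|\nabla u\|_p).\tag{9}$$

For (8), write $(\alpha+\mathcal L)^{-1}=\int_0^\infty e^{-\alpha y}e^{-y\mathcal L}\,dy$. The semigroup contracts $L^p$. Mehler's formula and Bessel's inequality give $\|\nabla e^{-y\mathcal L}t\|^2\le(2y)^{-1}e^{-y\mathcal L}\|t\|^2$ pointwise.

Inequality (9) is Meyer's, and we check its dependence on $p$. The Riesz transform $\mathcal R=\nabla\mathcal L^{-1/2}$, set to zero on constants, has norm at most $Cp$ on scalar $L^{p/(p-1)}$ in every dimension (Arcozzi, 1998; Larsson-Cohn, 2002). Apply this to $\langle g,t\rangle$ and average over an independent Gaussian $g$. The Kahane–Khintchine inequality then extends the bound to vector-valued $t$. Now use
$$\delta u=\mathcal R^*\Big[(1+\mathcal L)^{-1/2}u+\{1-(1+\mathcal L)^{-1}\}^{1/2}\mathcal R^*\nabla u\Big].$$
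The two multipliers have norms at most $1$ and $2$, by subordination and the binomial series. This gives (9).

Write $t\prec b$ if
$$\|\nabla^kt\|_p\le p^{c_k}b\qquad\text{for all }k\ge0,\ p\ge2,$$
where the $c_k$ depend only on $k$ and $m$ and may change between occurrences. By (9) and $\partial_j\delta u=\delta\partial_ju+u_j$, the operators $\nabla,\delta,\mathcal L$ preserve this relation.

**Lemma 1.** *Let the linear map $A(x):E_0\to E$ depend polynomially on $x$. Suppose that there are constant maps $\mathsf S:E\to H\otimes E$ and $\mathsf D:E\to E$, with $\|\mathsf S\|_{\rm op}\le1$ and $\|\mathsf D\|_{\rm op}\le m$, such that*
$$\nabla(Az)=\mathsf SAz,\qquad\mathcal L(Az)=\mathsf DAz,\qquad z\in E_0.\tag{10}$$
*Let $\mathcal P(x)$ be the orthogonal projection of $E_0\oplus E$ onto the graph of $A(x)$. Then $t\prec b$ implies $\mathcal Pt\prec b$.*

*Proof.* With $R=(\mathrm{Id}+A^\top A)^{-1}$,
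$$\mathcal P=\begin{pmatrix}R&RA^\top\\AR&ARA^\top\end{pmatrix}.\tag{11}$$
Its entries are polynomials divided by $\det(\mathrm{Id}+A^\top A)\ge1$, so $\mathcal Pt$ is a field.

Extend $\mathsf S,\mathsf D$ by zero on $E_0$, and put $\mathcal Xw=(w,Aw)$. For a field $w$, (10) gives
$$\mathcal L(\mathcal Xw)=\mathcal X\mathcal Lw+\mathsf D\mathcal Xw-2\sum_j\partial_j\mathcal X\,\partial_jw,\qquad\delta(\mathsf S\mathcal Xw)=\mathsf D\mathcal Xw-\sum_j\partial_j\mathcal X\,\partial_jw.$$
Set $T=\alpha+\mathcal L$ and $\mathcal B=\mathsf D-2\delta\mathsf S$. The two identities yield
$$(T+\mathcal B)(\mathcal Xw)=\mathcal XTw .$$
So $T+\mathcal B$ preserves the fields with values in the graph. Its adjoint is $T+\mathcal B^*$, with $\mathcal B^*=\mathsf D^\top-2\mathsf S^\top\nabla$. Testing against all $\mathcal Xw$ shows that the adjoint preserves the fields that are pointwise orthogonal to the graph.

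Fix $k$ and $p$. We have $T^j\delta\mathsf S=\delta\mathsf S(T+1)^j$ and $T^j\mathsf S^\top\nabla=\mathsf S^\top\nabla(T-1)^j$. Hence (8) and (9) give, for $j<k$ and every field $u$,
$$\|T^j\mathcal Bu\|_p+\|T^j\mathcal B^*u\|_p\le\epsilon\|T^{j+1}u\|_p,\qquad\epsilon=C_kp^2\alpha^{-1/2}.$$
Expand $(T+\mathcal B)^k$ and apply this bound to each word, from left to right. Taking $\alpha=C_k'p^4$ with $C_k'$ large, we obtain
$$\|(T+\mathcal B)^ku-T^ku\|_p\le\{(1+\epsilon)^k-1\}\|T^ku\|_p\le\tfrac18\|T^ku\|_p .$$
The same holds for $\mathcal B^*$.

Let $t_1=\mathcal Pt$, $t_2=t-t_1$ and $n_i=\|T^kt_i\|_p$. The fields $a_1=(T+\mathcal B)^kt_1$ and $a_2=(T+\mathcal B^*)^kt_2$ are pointwise orthogonal. Therefore
$$\tfrac78n_i\le\|a_i\|_p\le\|a_1+a_2\|_p\le\|T^kt\|_p+\tfrac18(n_1+n_2).$$
Summing over $i=1,2$ gives $n_1\le4\|T^kt\|_p\le p^{c_k}b$.

Finally, (8) gives $\|\nabla^{j+1}u\|_p\le C\|\nabla^j(T-j)u\|_p$. By induction, $\|\nabla^kt_1\|_p\le C_k\|T^kt_1\|_p$. ∎

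Condition (10) survives multiplication of $A$ by a scalar and tensoring with an identity. Thus $\mathcal P$ and each block in (11) preserve $\prec$, also when they act on one factor of a tensor product.

**Lemma 2.** *Let $\mathbf F:H\to E$ be a polynomial whose Jacobian $\mathbf J$ satisfies (10). Let $\nu$ be a finite measure on $H$ with $\int zz^\top d\nu=\mathrm{Id}$. Let $\omega(x,z)$ be real-valued and smooth in $x$, with $\|\nabla^k(\omega\mathbf Jz)\|\le C_k\sigma$ for all $k,x,z$. For $\mu>0$, put*
$$R=\mu(\mu+\mathbf J^\top\mathbf J)^{-1},\qquad\Pi=\mathrm{Id}-R.$$
*There is a field $V$, with $\langle e,V\rangle\prec\sigma$ for every unit vector $e$, such that*
$$\mathbb E\int\omega\,\phi'''(\mathbf F)[\mathbf JR\Pi z,\mathbf J\Pi z,\mathbf J\Pi z]\,d\nu=\mathbb E\,\phi'(\mathbf F)[V]\tag{12}$$
*for every smooth $\phi$ whose derivatives of positive order are bounded.*

*Proof.* Take $A=\mathbf J/\sqrt\mu$ in Lemma 1, and define
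$$\mathcal T_0w=\int\langle w,z\rangle\,z\otimes(0,\omega\mathbf Jz)\,d\nu\ \in H\otimes(H\oplus E).$$
We use Bessel's inequality to avoid dimensional factors, as Fang et al. (2026) do for sums. It states that $\|\int z\otimes a(z)\,d\nu\|^2\le\int\|a\|^2d\nu$. Also $\int\|\langle w,z\rangle\|^2d\nu=\|w\|^2$ for a tensor $w$ contracted with $z$ in one slot. With Leibniz's rule, these facts give
$$\|\nabla^k(\mathcal T_0w)\|\le C_k\sigma\sum_{j\le k}\|\nabla^jw\|.$$
They give the same bound for the transpose $\mathcal T_0^\top w=\int z\,\langle w,z\otimes(0,\omega\mathbf Jz)\rangle\,d\nu$. Consequently $\mathcal T=(\Pi\otimes\mathcal P)\mathcal T_0$ and $\mathcal T^\top$ map fields $\prec1$ to fields $\prec\sigma$.

For $e\in E$, define
$$t_e=\mathcal T\Pi RA^\top e,\qquad\tau_e=(\mathrm{Id}-\mathcal P)(0,e),\qquad(u_e,Au_e)=\mathcal P\delta t_e,\qquad u'_e=R\Pi\mathcal T^\top\nabla\tau_e .$$
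These fields are linear in $e$. For a unit vector $e$, Lemma 1 gives $u_e,u_e'\prec\sigma$. Define $V$ by $\langle e,V\rangle=\delta u_e+\delta u'_e$. It remains to check (12).

Let $a,b$ run over an orthonormal basis of $E$. Write $\phi_a,\phi_{ab}$ for partial derivatives of $\phi$ evaluated at $\mathbf F$, and put $g_a=\sqrt\mu\sum_b\phi_{ab}\,(0,b)$. By (11),
$$\mathcal P(0,\mathbf Jz)=(\sqrt\mu\,\Pi z,\mathbf J\Pi z),\qquad\sqrt\mu\,\langle\Pi RA^\top a,z\rangle=\langle a,\mathbf JR\Pi z\rangle .$$
So the left side of (12) equals $\sum_a\mathbb E\langle\nabla g_a,t_a\rangle$.

Split $g_a=\mathcal Pg_a+\sqrt\mu\sum_b\phi_{ab}\tau_b$. For the first part, two integrations by parts give
$$\mathbb E\langle\nabla(\mathcal Pg_a),t_a\rangle=\mathbb E\langle g_a,\mathcal P\delta t_a\rangle=\mathbb E\sum_b\phi_{ab}\langle b,\mathbf Ju_a\rangle=\mathbb E\,\phi_a\,\delta u_a .$$
In the second part, the derivative of $\phi_{ab}$ contributes nothing. Indeed, the second factor of $t_a$ lies in the graph, and $\tau_b$ is orthogonal to the graph. What remains is
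$$\sqrt\mu\sum_{a,b}\mathbb E\,\phi_{ab}\langle\nabla\tau_b,t_a\rangle=\sum_{a,b}\mathbb E\,\phi_{ab}\langle a,\mathbf Ju_b'\rangle=\sum_b\mathbb E\,\phi_b\,\delta u_b'.$$
Adding the two parts proves (12). ∎

### S.2 Proof of Theorem 3

We may assume $\beta>0$. Put $p=4\log(3nK)$ and $\sigma=C_0p^{2m+1}\beta$, where $C_0=C_0(m)$ is large. By Kantorovich duality, it suffices to prove
$$|\mathbb E\varphi_0(F(\xi))-\mathbb E\varphi_0(F(\gamma))|\le p^C\sigma$$
for every $\varphi_0$ that is 1-Lipschitz for $|\cdot|_*$.

**Step 1: smoothing and replacement.** Let $\zeta$ be an independent standard Gaussian vector in $E$. Put $\varphi=\mathbb E\varphi_0(\cdot+\sigma\zeta)$ and $\psi=\mathbb E\varphi(\cdot+\sigma\zeta)$. By (7), $|\psi-\varphi_0|\le C\sqrt p\,\sigma$. Gaussian integration by parts gives
$$|\varphi'[y]|\le|y|_*\le\|y\|,\qquad|\varphi'''[y_1,y_2,y_3]|\le2\sigma^{-2}|y_1|_*\|y_2\|\|y_3\|.\tag{13}$$

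For $S\subset\{1,\dots,n\}$, let $\mathcal E(S)$ be the expectation of $\psi(F)$ with arguments $\gamma_i$ on $S$ and $\xi_i$ elsewhere. We shall prove
$$\Big|\sum_{i\in S}\{\mathcal E(S)-\mathcal E(S\setminus\{i\})\}\Big|\le p^C\sigma.\tag{14}$$
If $\bar{\mathcal E}_r$ is the average of $\mathcal E(S)$ over $|S|=r$, then (14) gives $|\bar{\mathcal E}_r-\bar{\mathcal E}_{r-1}|\le p^C\sigma/r$. Summing over $r$ proves the theorem. This is Lindeberg's method averaged over the order of replacement, as in Deng and Zhang (2020).

Fix $S$. Let $x=(\gamma_i)_{i\in S}\in H=\bigoplus_{i\in S}H_i$, and let $J$ be the Jacobian of $F$ in $x$. Replacing $x_i$ by $z\in H_i$ changes $F$ to $F-Jx_i+Jz$. Expand $\psi$ around $F-Jx_i$, with $z$ an independent copy of $\gamma_i$ or of $\xi_i$. The terms of order at most two have the same expectation in both cases.

By Taylor's formula with integral remainder, it is therefore enough to bound
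$$\Theta=\mathbb E\int\psi'''(F+\sigma w)[Jz,Jz,Jz]\,d\nu,\qquad w=J(yz-x_i)/\sigma,$$
by $p^C\sigma$, uniformly in $y\in[0,1]$. Here $\nu$ is the sum over $i\in S$ of the laws of $\gamma_i$, or of the laws of $\xi_i$, with any atom at zero removed. The index $i$ is determined by $z\in H_i$. The measure $\nu$ has mass at most $n$, and $\int zz^\top d\nu=\mathrm{Id}$.

**Step 2: enlarging the polynomial.** Write $F=\sum_{r=0}^mF_r$, where $F_r$ collects the terms with $|I\cap S|=r$. Each $F_r$ is harmonic and homogeneous of degree $r$ in $x$. Put
$$\mathbf F=(\nabla^kF_r)_{0\le k<r\le m},$$
and let $\mathbf J$ be its Jacobian. Then $\mathbf J$ satisfies (10): $\mathsf S$ shifts the index $k$, and $\mathsf D$ multiplies the $(r,k)$ component by $r-k-1$. Also $F=F_0+\pi\mathbf F$, where $\pi$ adds the components with $k=0$, so that $\|\pi\|_{\rm op}\le\sqrt m$.

Fix $i$, and let $z$ have either of the two laws above. We claim that
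$$\varrho:=\|\mathbf Jz\|/\sigma+\sum_{k=0}^m\|\nabla^kw\|\quad\text{satisfies}\quad\|\varrho\|_{2p}\le Cp^{2m}\beta/\sigma=\frac{C}{C_0p}.\tag{15}$$

Each of $\partial_zF_r$ and $Jx_i$ is a sum $g$ of terms $f_I[\cdot]$ with $I\ni i$, evaluated at independent centered arguments. Given its non-Gaussian arguments, such a term has second moment at most $\|f_I[\xi_I]\|_\infty^2$, because the covariances match. By Gaussian hypercontractivity, its $L^{2p}$ norm is at most $Cp^{m/2}\|f_I[\xi_I]\|_\infty$.

Hilbert-valued martingale differences satisfy $\|\sum_jd_j\|_{2p}\le2p(\sum_j\|d_j\|_{2p}^2)^{1/2}$ (Burkholder, 1988). For each size of $I$, apply this to the largest index, then to the second largest, and so on. The result is $\|g\|_{2p}\le Cp^{2m}\beta$.

Since $g$ is harmonic, an independent copy $x'$ of $x$ satisfies
$$\sum_k\|\nabla^kg(x)\|^2/k!=\mathbb E_{x'}\|g(x+x')\|^2 .$$
As $x+x'$ has the law of $\sqrt2\,x$, the bound on $g$ extends to its derivatives. This proves (15).

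**Step 3: removing the shift.** Put $\ell=\langle w,\zeta\rangle-\|w\|^2/2$. The Cameron–Martin formula gives
$$\psi'''(F+\sigma w)=\mathbb E_\zeta\{e^\ell\varphi'''(F+\sigma\zeta)\}.$$
Let $Y=(\mathbf Jz/\sigma,\ell,\nabla\ell,\dots,\nabla^{2m}\ell)$. Since $\ell$ has degree at most $2m$ in $x$, we have $\|\nabla^kY\|\le\|Y\|$ for all $k$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set $\omega=e^\ell\chi(\|Y\|^2)$. Then $0\le\omega\le C$, and $\|\mathbf Jz\|\le2\sigma$ wherever $\omega\ne0$. The chain rule gives $\|\nabla^k(\omega\mathbf Jz)\|\le C_k\sigma$ everywhere.

Under the probability measure with density $e^\ell$, the vector $\zeta-w$ is standard Gaussian and independent of the other variables, whose law is unchanged. Moreover,
$$\|Y\|\le C(\varrho+\varrho^2)+\sum_{k\le m}\|\langle\nabla^kw,\zeta-w\rangle\|.$$
By (15), for large $C_0$ the $L^p$ norm of $Y$ under this measure is at most $e^{-1}$. Hence $\mathbb E\,e^\ell\|Y\|^3\mathbf 1_{\{\|Y\|>1\}}\le e^{-p}$. By (13), replacing $e^\ell$ by $\omega$ changes $\Theta$ by at most $Cn\sigma e^{-p}\le C\sigma$.

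**Step 4: integrating over scales.** Put $\phi(\mathbf y)=\varphi(F_0+\pi\mathbf y+\sigma\zeta)$. With $R$ and $\Pi$ as in Lemma 2, define
$$\Psi(\mu)=\mathbb E\int\omega\,\phi'''(\mathbf F)[\mathbf J\Pi z,\mathbf J\Pi z,\mathbf J\Pi z]\,d\nu .$$
Let $\Psi(0)$ be the same expression with $\Pi=\mathrm{Id}$. Step 3 says that $|\Theta-\Psi(0)|\le C\sigma$.

The singular value decomposition gives
$$\|\mathbf JR\|_{\rm op}\le\sqrt\mu,\qquad\|\mathbf J\Pi z\|\le\min(1,\|\mathbf J\|^2/\mu)\,\|\mathbf Jz\|.$$
In particular, $\int|\pi\mathbf JRz|_*^2\,d\nu\le\sum_k\|L_k\pi\mathbf JR\|^2\le Km\mu$. By (15), $\mathbb E\|\mathbf J\|^2=\mathbb E\int\|\mathbf Jz\|^2d\nu\le n\sigma^2$. Thus (13) yields
$$|\Psi(0)-\Psi(\mu)|\le C\sqrt{nK\mu},\qquad|\Psi(\mu)|\le Cn^2\sigma^3/\mu .$$
The first bound is $C\sigma$ at $\mu_0=\sigma^2/(nK)$. The second is $C\sigma$ at $\mu_1=n^2\sigma^2$.

We have $\mu\,\partial_\mu\Pi=-R\Pi$ and $\|\mathbf JR\Pi z\|\le\|\mathbf Jz\|$, so $\Psi$ can be differentiated under the integral. Conditionally on $\zeta$ and $(\xi_i)_{i\notin S}$, the expression for $-\mu\Psi'(\mu)/3$ is the left side of (12). Since $|\phi'[V]|\le|\pi V|_*$, Lemma 2 and (7) give $|\mu\Psi'(\mu)|\le p^C\sigma$.

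Finally, $\log(\mu_1/\mu_0)\le p$. Hence $|\Theta|\le p^C\sigma$, and (14) follows. ∎

### S.3 Proof of Theorem 4

Let $J$ be the Jacobian of $F$, and put $\Gamma=JJ^\top$. Let $\mathsf K$ be multiplication by $s$ on $E_s$. Then $\bar\Gamma=\mathbb E\Gamma=\mathsf K\,\mathrm{Cov}F$ is block diagonal. With $p=2\log\{3K(\dim E)v/\lambda\}$, we first prove
$$\big\|\,\|\Gamma^{1/2}-\bar\Gamma^{1/2}\|_{\rm op}\big\|_p\le Cp^{m+1}\lambda.\tag{16}$$

**Step 1: matrix polynomials.** Let $S_p$ denote the Schatten norm, and let $Y$ be a matrix polynomial in $x$. Pisier's (1986) inequality states that
$$\|Y-\mathbb EY\|_{L^p(S_p)}\le\frac\pi2\Big\|\sum_jx_j'\partial_jY\Big\|_{L^p(S_p)},$$
with $x'$ an independent copy of $x$. By the noncommutative Khintchine inequality (Lust-Piquard, 1986), the right side is at most $C\sqrt p$ times the sum of the $L^p(S_p)$ norms of the block row and the block column formed by the $\partial_jY$.

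Iterate this bound, as in Haagerup and Pisier (1993). For $Y$ of degree at most $2m$,
$$\|Y\|_{L^p(S_p)}\le Cp^m\max\|\mathbb E\nabla^kY\|_{S_p}.\tag{17}$$
The maximum is over $k\le2m$ and all assignments of the $k$ derivative indices to rows or columns.

**Step 2: relative fluctuations of $\Gamma$.** For $\mu>0$, set
$$\Delta_\mu=(\bar\Gamma+\mu)^{-1/2}(\Gamma-\bar\Gamma)(\bar\Gamma+\mu)^{-1/2},\qquad\hat f_s=(\bar\Gamma+\mu)^{-1/2}f_s .$$
Suppose $\mu\ge\lambda^2$, and put $\epsilon=\lambda/\sqrt\mu$ and $\kappa=\min(1,v/\sqrt\mu)$. Then $\epsilon\le\kappa$. By (B1) and the form of $\bar\Gamma$,
$$\|\hat f_s\|_{(r)}\le\epsilon\quad(1\le r<s),\qquad\|\hat f_s\|_{(s)}\le\kappa .$$

Apply (17) to $\Delta_\mu$, which has mean zero. By Leibniz's rule and orthogonality of the chaoses, each matrix on the right is a combination, with at most $C$ terms and bounded coefficients, of matrices
$$\mathsf C[(a,j,j'),(b,l,l')]=\sum_i\hat f_s(a;j,l,i)\,\hat f_{s'}(b;j',l',i).$$
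Here $a,b$ are coordinates of $E_s,E_{s'}$, and $i$ is a nonempty tuple of $H$-indices. The tuples $j,j',l,l'$ are not all empty. We claim that $\|\mathsf C\|_{\rm op}\le\epsilon\kappa$.

- Suppose $j$ or $l'$ is nonempty. Factor $\mathsf C$ as $(b,l')\to(j',i)$ followed by $(l,i)\to(a,j)$, each tensored with an identity. Its norm is at most $\|\hat f_{s'}\|_{(s'-|l'|)}\|\hat f_s\|_{(s-|j|)}\le\epsilon\kappa$.
- Suppose $j,l'$ are empty and $j',l$ are nonempty. Factor $\mathsf C$ as $l\to(a,i)$ followed by $(b,i)\to j'$. Its norm is at most $\|\hat f_s\|_{(|l|)}\|\hat f_{s'}\|_{(|j'|)}\le\epsilon^2$.
- Suppose only $j'$ is nonempty. Then $s<s'$ and $\mathsf Ce=(\hat f_sP_s\otimes\mathrm{Id})\langle e,\hat f_{s'}\rangle$, so (B2) gives the bound $\kappa\epsilon$. The case where only $l$ is nonempty is its transpose.

The Hilbert–Schmidt norm of $\mathsf C$ is at most $\|\hat f_s\|\|\hat f_{s'}\|\le\kappa^2\dim E$, and $\kappa/\epsilon\le v/\lambda$. By the choice of $p$,
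$$\|\mathsf C\|_{S_p}\le\|\mathsf C\|_{\rm op}^{1-2/p}\|\mathsf C\|^{2/p}\le C\epsilon\kappa .$$
Thus $\|\,\|\Delta_\mu\|_{\rm op}\|_p\le Cp^m\epsilon\kappa$.

**Step 3: square roots.** We have
$$\Gamma^{1/2}-\bar\Gamma^{1/2}=\frac1\pi\int_0^\infty\sqrt\mu\,\{(\bar\Gamma+\mu)^{-1}-(\Gamma+\mu)^{-1}\}\,d\mu .$$
The difference in braces has operator norm at most $\mu^{-1}\min(1,2\|\Delta_\mu\|_{\rm op})$. So the left side of (16) is at most
$$2\lambda+Cp^m\Big(\int_{\lambda^2}^{v^2}\frac\lambda\mu\,d\mu+\int_{v^2}^\infty\frac{\lambda v}{\mu^{3/2}}\,d\mu\Big)\le Cp^{m+1}\lambda .$$

**Step 4: the coupling.** We drive two processes by the same noise, following an idea used by Chatterjee (2012) and Eldan, Mikulincer and Zhai (2020). Let $x_t$ be the stationary Ornstein–Uhlenbeck process with generator $-\mathcal L$. By Itô's formula and martingale representation, an extension of the space carries a standard Brownian motion $\mathbb B$ in $E$ with
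$$dF(x_t)=-\mathsf KF(x_t)\,dt+\sqrt2\,\Gamma(x_t)^{1/2}d\mathbb B_t .$$
Let $dZ_t=-\mathsf KZ_t\,dt+\sqrt2\,\bar\Gamma^{1/2}d\mathbb B_t$, started independently from $\mathcal N(0,\mathrm{Cov}F)$. This law is stationary for $Z_t$, and
$$F(x_t)-Z_t=e^{-t\mathsf K}\{F(x_0)-Z_0\}+\sqrt2\int_0^te^{-(t-u)\mathsf K}\{\Gamma(x_u)^{1/2}-\bar\Gamma^{1/2}\}\,d\mathbb B_u .$$
By (16) and the Burkholder–Davis–Gundy inequality, the integral has $L^p$ norm at most $Cp^{m+2}\lambda$ in every unit direction. The first term tends to zero in $L^p$. Take $t$ large and apply (7). ∎

### S.4 Proofs of Theorem 1 and the corollaries

**Dyadic cells.** Choose $j_0$ with $n\le2^{j_0}<2n$. For dyadic subintervals $Q,Q'$ of $(0,2^{j_0}]$, call
$$\mathcal I=\{I\subset\{1,\dots,n\}:|I|=s,\ \min I\in Q,\ \max I\in Q'\}$$
a *cell*. There are at most $Cn^2$ cells, and each $I$ belongs to at most $C\log^2n$ of them. The $s$-subsets of a window $(a,b]$ form a disjoint union of at most $C\log^2n$ cells.

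Let $L_{s,a,b}$ be the map that adds the entries of an $\mathbb R^d$-valued array over those cells. Its Hilbert–Schmidt norm is at most $C\sqrt d\log n$. For orthogonal random vectors $y_I$, Cauchy–Schwarz over the cells gives
$$\mathbb E\max_{a<b}\Big\|\sum_{I\subset(a,b],\,|I|=s}y_I\Big\|\le C(\log n)^2n^{s/2}\max_I\|y_I\|_2.\tag{18}$$

Hence (3) holds with $B_s$ in place of $\varepsilon_s$ under every coupling. We may therefore assume $d\le n$. It remains to prove (3) with $\rho_s+\sqrt d\,\Lambda_s$ in place of $\varepsilon_s$, where $\rho_s=B_s(d/n)^{1/2-1/q_s}$.

**Reduction to a finite sample space.** The required inequality is a bound on the Wasserstein distance between the laws of two finite arrays, in a weighted maximum norm. Any coupling of the arrays extends to the $X_i$ and $Z_I$ through regular conditional distributions.

Take finite $\sigma$-fields $\mathcal G_j$ increasing to the Borel field, and replace $h_s$ by its conditional expectation given $\mathcal G_j^{\otimes s}$. This preserves symmetry, canonicity, (A1) and (A2). The kernels converge in $L^2$, so both laws converge in Wasserstein distance. We may thus assume that $P$ has finite support.

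Let $H_0$ be the space of centered functions in $L^2(P)$. Let $\xi_i$ list the values at $X_i$ of an orthonormal basis of $H_0$. Then $h_s$ is a tensor in $\mathbb R^d\otimes H_0^{\otimes s}$ with $h_s(X_I)=h_s[\xi_I]$, and $\|h_s\|_{(r)}\le\Lambda_s$ for $1\le r<s$. Let $\widetilde M_s(a,b)$ be the sum of $h_s[\gamma_I]$ over the $s$-subsets of $(a,b]$. The arrays $\widetilde M$ and $G$ have the same covariance.

**From $M$ to $\widetilde M$.** Put $\tau_s=B_s(n/d)^{1/q_s}$. Let $h_s'$ be the canonical projection of $h_s\mathbf 1_{\{\|h_s\|\le\tau_s\}}$. Then
$$\|h_s'\|_\infty\le2^s\tau_s,\qquad\|h_s-h_s'\|_2\le\|h_s\mathbf 1_{\{\|h_s\|>\tau_s\}}\|_2\le\rho_s .$$
Apply Theorem 3 to the vector, indexed by all orders and all cells, with entries
$$\tau_s^{-1}n^{-(s-1)/2}\sum_{I\in\mathcal I}h_s'[\xi_I].$$
Here $\beta\le C\log n$. Use the normalized maps $L_{s,a,b}$, so that $K\le mn^2$. The error for order $s$ is at most
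$$C(\log n)^C\sqrt d\,\tau_sn^{(s-1)/2}=C(\log n)^Cn^{s/2}\rho_s .$$
Applying (18) to $h_s-h_s'$, at both $\xi$ and $\gamma$, we obtain for all $s$
$$\mathbb E\max_{a<b}\|M_s(a,b)-\widetilde M_s(a,b)\|\le C(\log n)^Cn^{s/2}\rho_s.\tag{19}$$

**From $\widetilde M$ to $G$.** Condition (B2) need not follow from (A2) with the same constant. We enforce it by a change of coordinates in $\mathbb R^d$.

Let $P_r^0$ project $H_0^{\otimes r}$ onto the span of the $d$ coordinates of $h_r$. Put $\lambda_s=\Lambda_s+B_s/\sqrt n$, and define a positive definite matrix $\Omega_s$ by
$$e^\top\Omega_se=\lambda_s^2\|e\|^2+\sum_{1\le r<s}\|(P_r^0\otimes\mathrm{Id})\langle e,h_s\rangle\|^2 .$$
The range of $P_r^0$ has an orthonormal basis with at most $d$ elements. Applying (A2) to each of them gives $\operatorname{Tr}\Omega_s\le md\lambda_s^2$.

The coordinates of $\bar h_s=\Omega_s^{-1/2}h_s$ span the same space as those of $h_s$. So the tensors $\bar h_s$ satisfy (B1)–(B2) with $\lambda=1$ and $v=\sqrt n$.

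Consider the array with entries $n^{-s/2}\sum_{I\in\mathcal I}\bar h_s[\gamma_I]$, indexed by the cells of order $s$. It equals $I_s(c_s\otimes\bar h_s)$ on $H=\mathbb R^n\otimes H_0$, where
$$c_s(\mathcal I;i_1,\dots,i_s)=\frac{\mathbf 1\{\{i_1,\dots,i_s\}\in\mathcal I\}}{s!\,n^{s/2}},\qquad\|c_s\|\le C\log n .$$
Operator norms multiply under tensor products and are dominated by Hilbert–Schmidt norms. Also, the coordinates of $c_r\otimes\bar h_r$ lie in the range of $\mathrm{Id}\otimes P_r^0$. Hence the tensors $c_s\otimes\bar h_s$ satisfy (B1)–(B2) with $\lambda=C\log n$ and $v=\lambda\sqrt n$. Moreover $\dim E\le Cn^3$.

The map $\Omega_s^{1/2}L_{s,a,b}$ sends this array to $n^{-s/2}\widetilde M_s(a,b)$. Its Hilbert–Schmidt norm is at most $C\sqrt d\,\lambda_s\log n$. Theorem 4 therefore gives, for all $s$,
$$\mathbb E\max_{a<b}\|\widetilde M_s(a,b)-G_s(a,b)\|\le C(\log n)^Cn^{s/2}\sqrt d\,\lambda_s.\tag{20}$$

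Since $d\le n$, we have $\sqrt d\,\lambda_s\le\sqrt d\,\Lambda_s+\rho_s$. Gluing the couplings (19) and (20) proves (3). Inequality (4) follows from (2), because $(k/n)^m\binom ks^{-1}\le Cn^{-s}$ for $m\le k\le n$. ∎

**Proof of Corollary 1.** The term $s=1$ is covered by (3). For $s\ge2$, the coefficient of $M_s(0,k)$ in $\sqrt n\,T_k$ is at most $Ck^{-s/2}$. Doob's inequality on each dyadic range of $k$ gives
$$\mathbb E\max_{k\le n}k^{-s}\|M_s(0,k)\|^2\le C\log n\,\|h_s\|_2^2.\tag{21}$$
This is the martingale treatment of the remainder used by Li, Cai and Hu (2026), and it yields (5). ∎

**Proof of Corollary 2.** The linear part of $\mathcal C_n(k)$ is $2n^{-1/2}\{M_1(0,k)-(k/n)M_1(0,n)\}$. The rest has norm at most
$$4n^{-1/2}\{\|M_2(0,k)\|/k+\|M_2(k,n)\|/(n-k)\}.$$
Apply (3) to the linear part, and (21) to the sample and its time reversal. For the second claim, every coefficient of $M_2$ in (6) is at most $C/n$ in absolute value, so (3) applies with $s=2$. ∎

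### S.5 Proof of Theorem 2

By setting coordinates to zero, we may assume $d\le n$. We give one example for $\rho_s$ and, when $s\ge2$, one for $\min(B_s,\sqrt d\,\Lambda_s)$. The larger of these two quantities is at least $\varepsilon_s/2$. Since $\|y\|\ge d^{-1/2}\sum_a|y_a|$, it suffices to bound the error in each coordinate.

**The moment term.** For $s=1$, this example is a version of the lattice obstruction of Zhai (2018) and Fang et al. (2026, Remark 2.2). Let $X=(u,\eta,y)$ have independent components. Here $u$ is uniform on $\{1,\dots,n\}$, $\eta$ is a random sign, and $y$ is uniform on $\mathbb F_2^N$. Put $\tau=s^{-2}B_s(n/d)^{1/q_s}$ and, for $a\le d$,
$$h_{s,a}(x_1,\dots,x_s)=\tau\prod_j\eta_j\prod_{j<j'}(-1)^{\langle y_j,y_{j'}\rangle}\sum_j\mathbf 1_{\{u_j=a\}}.$$
The kernel is symmetric and canonical. Its norm is at most $s\tau$, and it is nonzero with probability at most $sd/n$. So (A1) holds.

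Split the arguments into the first $r$ and the last $s-r$. In each summand, the only factor involving both groups is $(-1)^{\langle\sum_{j\le r}y_j,\sum_{j>r}y_j\rangle}$. By orthogonality of characters, this kernel has operator norm $2^{-N/2}$. Hence (A2) holds for large $N$.

Let $M$ be the $a$th coordinate of $M_s(0,n)$. It vanishes on the event that no $u_i$ equals $a$, whose probability $(1-1/n)^n$ lies in $[1/4,1/2]$. Off this event, condition on all $u_i$ and $y_i$. Then $M$ is a Rademacher chaos of order $s$ with variance at least $\tau^2\binom{n-1}{s-1}$. The $L^1$ and $L^2$ norms of such a chaos are comparable, so $\mathbb E|M|\ge c\tau n^{(s-1)/2}$.

There is an absolute constant $c_0>0$ such that every real Gaussian variable $Z$ satisfies $\mathbb P(|Z|<c_0\mathbb E|Z|)\le1/8$. Restricting to $\{M=0\}$ gives $\mathbb E|M-Z|\ge c_0\mathbb E|Z|/8$. Also $\mathbb E|M-Z|\ge\mathbb E|M|-\mathbb E|Z|$. Together these give $\mathbb E|M-Z|\ge c\,\mathbb E|M|$. The Euclidean error is therefore at least $c\sqrt d\,\tau n^{(s-1)/2}\ge c\,n^{s/2}\rho_s$.

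**The operator norm term.** Let $s\ge2$ and $\lambda=\min(\Lambda_s,B_s/\sqrt d)$. Let $X$ be uniform on $\{-1,1\}^d$, and put $h_{s,a}=\lambda\prod_jx_{j,a}$. Then $\|h_s\|=\lambda\sqrt d$ everywhere, and the operators in (A2) have norm $\lambda$.

Let $\mu_n$ be the law of a coordinate of $M_s(0,n)/(\lambda n^{s/2})$. It depends only on $n$ and $s$. It has finite support and is not a point mass, so it is not Gaussian. As $n\to\infty$, $\mu_n$ converges weakly to the law of $\mathrm{He}_s(g)/s!$, where $g$ is standard normal and $\mathrm{He}_s$ is the Hermite polynomial. This limit is not Gaussian either.

Gaussian laws, including point masses, form a weakly closed set. Hence the Wasserstein distance from $\mu_n$ to that set is bounded below uniformly in $n\ge s$. The Euclidean error is thus at least $c\sqrt d\,\lambda\,n^{s/2}$. ∎

## References

- Arcozzi, N. (1998). Riesz transforms on compact Lie groups, spheres and Gauss space. *Ark. Mat.* 36.
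- Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158.
- Cai, L. and Hu, Q. (2026). Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.
- Cai, L., Hu, Q. and Li, W. (2026). Asymptotic anytime-valid inference for U-statistics. arXiv:2605.14692.
- Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.
- Chatterjee, S. (2012). A new approach to strong embeddings. *Probab. Theory Related Fields* 152.
- Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.
- Chen, X. (2018). Gaussian and bootstrap approximations for high-dimensional U-statistics and their applications. *Ann. Statist.* 46.
- Dehling, H., Denker, M. and Philipp, W. (1984). Invariance principles for von Mises and U-statistics. *Z. Wahrsch. Verw. Gebiete* 67.
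- de Jong, P. (1990). A central limit theorem for generalized multilinear forms. *J. Multivariate Anal.* 34.
- Deng, H. and Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Ann. Statist.* 48.
- Döbler, C., Kasprzak, M. and Peccati, G. (2022). Functional convergence of sequential U-processes with size-dependent kernels. *Ann. Appl. Probab.* 32.
- Döbler, C. and Peccati, G. (2017). Quantitative de Jong theorems in any dimension. *Electron. J. Probab.* 22.
- Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.
- Fang, X., Su, Z.-Y., Wang, J. and Wang, X. (2026). Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.
- Haagerup, U. and Pisier, G. (1993). Bounded linear operators between C\*-algebras. *Duke Math. J.* 71.
- Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14.
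- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
- Imai, S. and Koike, Y. (2025). Gaussian approximation for high-dimensional U-statistics with size-dependent kernels. Preprint.
- Komlós, J., Major, P. and Tusnády, G. (1975, 1976). An approximation of partial sums of independent RV's, and the sample DF, I and II. *Z. Wahrsch. Verw. Gebiete* 32 and 34.
- Larsson-Cohn, L. (2002). On the constants in the Meyer inequality. *Monatsh. Math.* 137.
- Li, W., Cai, L. and Hu, Q. (2026). Strong Gaussian approximation for U-statistics in high dimensions and beyond. arXiv:2603.10595.
- Lust-Piquard, F. (1986). Inégalités de Khintchine dans $C_p$ $(1<p<\infty)$. *C. R. Acad. Sci. Paris* 303.
- Mies, F. and Steland, A. (2023). Sequential Gaussian approximation for nonstationary time series in high dimensions. *Bernoulli* 29.
- Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171.
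- Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Rotar', V. I. (1979). Limit theorems for polylinear forms. *J. Multivariate Anal.* 9.
- Wang, R., Zhu, C., Volgushev, S. and Shao, X. (2022). Inference for change points in high-dimensional data via selfnormalization. *Ann. Statist.* 50.
- Zaitsev, A. Yu. (2007). Estimates for the rate of strong approximation in the multidimensional invariance principle. *J. Math. Sci.* 145.
- Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170.
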